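# Approximately Scale-equivariant Denoisers: An Elementary Proof From One Radial Integration By Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale equivariance allows a denoiser learned at one noise level to be reused at another. Levac, Tamir, Pereyra and Tachella showed that minimum mean squared error (MMSE) denoisers have this property approximately when the prior is a product of a radial and an angular factor. The error is controlled by the Fisher divergence between the radial factor and a positively homogeneous function. Their proof relies on a Wasserstein–Fisher inequality that comes from the theory of Fokker–Planck equations. We give a self-contained proof that uses only calculus. The true posterior and its homogeneous surrogate differ by a function of the radius alone, so one integration by parts in that variable compares their means. The argument holds at every noise level, for every degree of homogeneity, and without any smoothness of the angular factor.

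## 1 Introduction

In many imaging problems, the only training data are measurements corrupted by noise of a fixed level. A diffusion sampler, however, also needs denoisers below that level. Levac et al. (2025) obtain them by promoting the relation

$$
\operatorname{D}(\mathbf y,\sigma')\approx\tfrac{\sigma'}{\sigma}\operatorname{D}\big(\tfrac{\sigma}{\sigma'}\mathbf y,\sigma\big) \tag{1}
$$

during training. Their Theorem 3.1 justifies this choice. It concerns priors $p=p_1p_2$, with $p_1$ radial, $p_2$ angular and $-\log p$ twice continuously differentiable. It states that, for $\sigma,\sigma'$ below a threshold $\sigma^\star$, the MMSE denoiser satisfies (1) up to an error governed by the posterior Fisher divergence between $p_1$ and the closest positively homogeneous function.

We keep their plan of comparing both sides of (1) with the denoiser of a homogeneous prior. Our contribution is to make that comparison, which is the substance of the theorem, by a direct computation in one variable. Optimal transport, log-concavity and Hessian bounds are no longer needed, and one can take $\sigma^\star=\infty$. Section 3 contains the whole proof. Section 4 checks that it recovers the original theorem and corrects three details in the original formula for the error.

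## 2 Related Work

**Equivariant Denoisers.** Scale and normalization equivariance have been imposed through network architecture (Mohan et al., 2020; Herbreteau et al., 2023) and through a wrapper around an arbitrary network (Saied & Fleuret, 2026). These works construct equivariant maps, whereas the theorem studied here asks how far the Bayes estimator is from being one. The only earlier proof we know is that of Levac et al. (2025). All our comments on it refer to the arXiv version.

**Fisher Divergence Bounds.** The central step of that proof is Theorem 5.3 of Huggins et al. (2018). It bounds the 2-Wasserstein distance between two smooth densities by a multiple of the square root of their Fisher divergence, provided the reference density is strongly log-concave outside a ball. That bound is in turn deduced from results of Bolley et al. (2012) on convergence to equilibrium for Fokker–Planck equations. We use none of these results.

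**Stein Kernels.** A density $g$ on the line with mean $m$ has the Stein kernel $\tau(r)=g(r)^{-1}\int_r^\infty(t-m)g(t)\,dt$ (Stein, 1986). Ley et al. (2017) measure the influence of a prior using the fact that, under suitable boundary conditions, a second density $fg$ has mean $m+\int f'\tau g$. Our proof applies this idea in the radial variable, with a vector-valued kernel that we bound by the usual Mills ratio argument for Gaussian tails. For related uses, see Mijoule et al. (2021) on multivariate posteriors and McKeague & Swan (2021) on radial distributions.

## 3 Approximately Equivariant Denoising

We observe $\mathbf y=\mathbf x+\sigma\boldsymbol\eta$ in $\mathbb R^n$, where $\mathbf x\sim p$ and $\boldsymbol\eta\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent. The MMSE denoiser $\operatorname{D}(\mathbf y,\sigma)$ is the mean of the posterior

$$
p(\mathbf x|\mathbf y,\sigma)\propto p(\mathbf x)\,e^{-\|\mathbf x-\mathbf y\|^2/2\sigma^2}.
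$$

This mean exists because $\|\mathbf x\|e^{-\|\mathbf x-\mathbf y\|^2/2\sigma^2}$ is bounded. We write $\mathbb S$ for the unit sphere. Spheres carry their surface measure, which is counting measure when $n=1$.

**Measuring Non-homogeneity.** Let $\mathcal P$ be the set of positive $C^1$ functions $q$ on $\mathbb R^n\setminus\{\mathbf 0\}$ that satisfy $q(\alpha\mathbf x)=\alpha^kq(\mathbf x)$ for some degree $k\in\mathbb R$ and all $\alpha>0$. The Fisher divergence between a radial factor $p_1$ and $q\in\mathcal P$ is

$$
\kappa_q(\mathbf y,\sigma)=\int_{\mathbb R^n}\big\|\nabla\log p_1(\|\mathbf x\|)-\nabla\log q(\mathbf x)\big\|^2\,p(\mathbf x|\mathbf y,\sigma)\,d\mathbf x .
$$

**Theorem 3.1.** *Let $p(\mathbf x)=p_1(\|\mathbf x\|)\,p_2(\mathbf x/\|\mathbf x\|)$ be a probability density, with $p_1$ positive and $C^1$ on $(0,\infty)$. Let $\mathbf y\in\mathbb R^n$ and $\sigma,\sigma'>0$. Then for every $q\in\mathcal P$, and in particular for the one closest to $p_1$,*

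$$
\Big\|\operatorname{D}(\mathbf y,\sigma')-\tfrac{\sigma'}{\sigma}\operatorname{D}\big(\tfrac{\sigma}{\sigma'}\mathbf y,\sigma\big)\Big\|
\;\le\;\epsilon:=\psi\,\sigma'\Big(\sigma'\sqrt{\kappa_q(\mathbf y,\sigma')}+\sigma\sqrt{\kappa_q\big(\tfrac{\sigma}{\sigma'}\mathbf y,\sigma\big)}\Big). \tag{2}
$$

*The constant $\psi\in(0,\infty)$ depends only on $n$, $p_2$, $\mathbf y/\sigma'$ and the degree $k$ of $q$. If $p_2$ is constant and $k=0$, one can take $\psi=1$.*

*Proof.* **Step 1: rescaling.** Put $\mathbf v=\mathbf y/\sigma'$ and

$$
g(\mathbf z)=\|\mathbf z\|^k\,p_2(\mathbf z/\|\mathbf z\|)\,e^{-\|\mathbf z-\mathbf v\|^2/2}.
$$

Let $s>0$ and draw $\mathbf x$ from $p(\mathbf x|s\mathbf v,s)$. Then $\mathbf z=\mathbf x/s$ has mean $\operatorname{D}(s\mathbf v,s)/s$ and density $f(\|\mathbf z\|)g(\mathbf z)$, where $f(r)$ is a constant multiple of $r^{-k}p_1(sr)$. Only $f$ depends on $s$ and $p_1$.

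**Step 2: a tail bound for $g$.** Put $a=n+k$ and

$$
w(r)=\int_{\|\mathbf z\|=r}g=r^{a-1}\int_{\mathbb S}p_2(\boldsymbol\theta)\,e^{-\|r\boldsymbol\theta-\mathbf v\|^2/2}\,d\boldsymbol\theta .
$$

Since $p$ is a probability density, $0<\int_{\mathbb S}p_2<\infty$. Hence $w$ is positive, $w(r)\sim c\,r^{a-1}$ as $r\to0$ for some $c>0$, and differentiation gives

$$
w'(r)\le\Big(\frac{a-1}{r}+\|\mathbf v\|-r\Big)w(r). \tag{3}
$$

Let $\mathbf m=\int\mathbf z\,g\big/\int g$ if $a>0$, and let $\mathbf m=\mathbf 0$ otherwise. Define

$$
\mathbf H(r)=\int_{\|\mathbf z\|>r}(\mathbf z-\mathbf m)\,g(\mathbf z)\,d\mathbf z,
\qquad\text{so that}\qquad
\|\mathbf H'(r)\|\le(r+\|\mathbf m\|)\,w(r).
$$

For large $r$, (3) gives $\|\mathbf H'\|\le-2w'$. Integrating from $r$ to $\infty$ yields $\|\mathbf H(r)\|\le2w(r)$.

As $r\to0$, we have $\mathbf H(r)=O(r^a)$. If $a>0$, this holds because $\mathbf H(0)=\mathbf 0$ and $\mathbf H'(r)=O(r^{a-1})$. If $a\le0$, then $\mathbf H'(r)=O(r^a)$, so $\mathbf H(r)=\mathbf H(1)+O\big(\int_r^1t^a\,dt\big)=O(r^a)$.

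The continuous function $\|\mathbf H\|/w$ is therefore bounded at infinity and $O(r)$ at zero. So there are constants $\psi,C>0$, determined by $g$, such that

$$
\|\mathbf H(r)\|\le\min(\psi,Cr)\,w(r)\qquad\text{for all }r>0. \tag{4}
$$

If $p_2$ is constant and $k=0$, then $\mathbf m=\mathbf v$ and $(\mathbf z-\mathbf m)g=-\nabla g$. The divergence theorem gives $\mathbf H(r)=\int_{\|\mathbf z\|=r}g\,\mathbf z/r$, so $\psi=1$ works.

**Step 3: integration by parts.** The density of $\|\mathbf z\|$ is $fw$, so (4) gives $\int_0^\infty f\|\mathbf H\|\,dr/r\le C$. As $dr/r$ has infinite mass at both ends, $f\mathbf H$ tends to zero along some sequence $r\to0$ and along some sequence $r\to\infty$. Integrating by parts between these sequences and using (4) again, we get

$$
\Big\|\frac{\operatorname{D}(s\mathbf v,s)}{s}-\mathbf m\Big\|
=\Big\|\int_0^\infty f\,\mathbf H'\,dr\Big\|
\le\int_0^\infty|f'|\,\|\mathbf H\|\,dr
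\le\psi\,\mathbb E\big|(\log f)'(\|\mathbf z\|)\big| .
$$

By homogeneity, the radial derivative of $\log q$ at $\mathbf x$ is $k/\|\mathbf x\|$. Thus

$$
(\log f)'(\|\mathbf z\|)=s\Big((\log p_1)'(\|\mathbf x\|)-\frac{k}{\|\mathbf x\|}\Big)
$$

is $s$ times the radial component of $\nabla\log p_1-\nabla\log q$ at $\mathbf x$. The Cauchy–Schwarz inequality now gives

$$
\Big\|\frac{\operatorname{D}(s\mathbf v,s)}{s}-\mathbf m\Big\|\le\psi\,s\sqrt{\kappa_q(s\mathbf v,s)}. \tag{5}
$$

Neither $\mathbf m$ nor $\psi$ depends on $s$. Apply (5) with $s=\sigma'$ and $s=\sigma$, use the triangle inequality, and multiply by $\sigma'$ to obtain (2). ∎

The proof is short because it asks for less than a transport inequality provides. Such an inequality compares whole distributions under arbitrary perturbations, and the original argument uses small noise to secure the convexity it requires. Here only the mean matters, and the perturbation $f$ is radial. It is then enough to bound the single function $\mathbf H/w$, which plays the role of the Stein kernel. The Gaussian tail of the likelihood does this at any noise level.

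## 4 Comparison With the Original Statement

**Hypotheses.** Suppose that $p$ factorizes and that $-\log p$ is $C^2$, either on $\mathbb R^n$ or only away from the origin. Restricting $p$ to a ray shows that $p_1$ can be taken positive and $C^2$. Theorem 3.1 therefore applies, and any $\sigma^\star$ is admissible. The original proof also assumes that the surrogate posterior can be normalized, which means $k>-n$. We do not need this assumption, although $\psi$ may be very large when it fails.

**The Closest Homogeneous Function.** Replacing $q$ by $\|\mathbf x\|^k$ removes the tangential part of $\nabla\log q$, which cannot increase $\kappa_q$. For these powers, $\kappa_q$ is either a strictly convex quadratic in $k$ or finite for at most one $k$. A closest function therefore exists and can be taken to be a power. Since (2) holds for all $q$, any of the posteriors involved may be used to select it.

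**The Constant.** For $k>-n$, the vector $s\mathbf m$ is the MMSE estimate $\tilde{\operatorname{D}}(s\mathbf v,s)$ under the surrogate prior $\|\mathbf x\|^kp_2$. Thus (5) reads

$$
\|\operatorname{D}-\tilde{\operatorname{D}}\|\le s^2\psi\sqrt{\kappa_q},
$$

which is the estimate for which Levac et al. invoke Huggins et al. Their constant is allowed to depend on the surrogate posterior, and hence on the observation, but not otherwise on the true posterior. Ours has the same dependence, because $g$ is the unnormalized surrogate posterior in units of the noise level.

**Smoothness at the Origin.** The original smoothness assumptions are restrictive if they are imposed at $\mathbf 0$. Continuity of $\log p$ there forces $p_2$ to be constant, since

$$
\frac{p_2(\boldsymbol\theta)}{p_2(\boldsymbol\theta')}=\frac{p(r\boldsymbol\theta)}{p(r\boldsymbol\theta')}\to1\qquad(r\to0).
$$

Likewise, a homogeneous $q$ whose logarithm is continuous at $\mathbf 0$ is constant. The surrogate posterior is then Gaussian, and the original constant, the inverse of its strong log-concavity parameter, is $s^2$. Our value $\psi=1$ reproduces it exactly.

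In this special case, (2) also follows at once from Cauchy–Schwarz and the classical Gaussian integration by parts formula (Stein, 1981),

$$
\operatorname{D}(\mathbf y,\sigma)=\mathbf y+\sigma^2\int\nabla\log p(\mathbf x)\,p(\mathbf x|\mathbf y,\sigma)\,d\mathbf x, \tag{6}
$$

which holds whenever the integral converges absolutely. We allowed a singularity at $\mathbf 0$ in Theorem 3.1 so that it also covers the non-constant angular factors and power laws that motivate the result.

**The Form of the Error.** The original proof ends with $\epsilon^2=\psi^2\kappa_{\sigma'}^2+(\sigma'/\sigma)^2\psi^2\kappa_\sigma^2$, where $\psi$ absorbs our factor $s^2$. Formula (2) differs from this in three ways:

1. The two terms are added, which costs at most a factor $\sqrt2$ compared with adding their squares.
2. The divergences enter through their square roots, as they do in Huggins et al. (2018).
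3. The divergence at level $\sigma$ is evaluated at $\frac{\sigma}{\sigma'}\mathbf y$, the observation given to that denoiser.

One family of examples shows that all three changes are needed. Take $p_2$ and $q$ constant, fix $\sigma\ne\sigma'$ and $b,b'\in[-1,1]$, and let $\mathbf y=t\mathbf e$ with $\|\mathbf e\|=1$. For large $t$, choose $\log p_1$ smooth, 1-Lipschitz, constant near $0$, and of slope $-1$ near infinity. Give it slope $b'$ within distance $\sqrt t$ of $t$, and slope $b$ within distance $\sqrt t$ of $\sigma t/\sigma'$. After normalization, these priors satisfy the original hypotheses on all of $\mathbb R^n$.

At noise level $s$, let $\mathbf u$ be the difference between $\mathbf x$ and the observation. By the Lipschitz bound, its posterior density is at most $C_s\,e^{\|\mathbf u\|-\|\mathbf u\|^2/2s^2}$, with $C_s$ independent of $t$. Dominated convergence then gives, as $t\to\infty$,

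$$
\kappa_q(\mathbf y,\sigma')\to b'^2,\qquad \kappa_q(\mathbf y,\sigma)\to b'^2,\qquad \kappa_q\big(\tfrac{\sigma}{\sigma'}\mathbf y,\sigma\big)\to b^2 .
$$

In the same way, (6) shows that the left side of (2) tends to $\sigma'|\sigma'b'-\sigma b|$.

When $b$ and $b'$ have opposite signs, (2) with $\psi=1$ becomes an equality in the limit, so the sum cannot be reduced. Taking such slopes small shows that the square roots are necessary. Taking $b'=0\ne b$ shows that the rescaled observation is necessary.

## 5 Conclusion

The approximate scale equivariance of MMSE denoisers follows from a change of variables, a Gaussian tail estimate and one integration by parts. This argument proves the theorem of Levac et al. (2025) under weaker hypotheses and at all noise levels. When $p_2$ and $q$ are constant, the resulting bound is sharp. In general, the constant is the supremum of the explicit one-variable function $\|\mathbf H\|/w$, whose size for realistic image models remains to be studied.

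## References

F. Bolley, I. Gentil, and A. Guillin. Convergence to equilibrium in Wasserstein distance for Fokker–Planck equations. *Journal of Functional Analysis*, 263(8), 2012.

S. Herbreteau, E. Moebel, and C. Kervrann. Normalization-equivariant neural networks with application to image denoising. *NeurIPS*, 2023.

J. H. Huggins, M. Kasprzak, T. Campbell, and T. Broderick. Practical bounds on the error of Bayesian posterior approximations: A nonasymptotic approach. arXiv:1809.09505, 2018.

B. Levac, J. Tamir, M. Pereyra, and J. Tachella. Normalization-equivariant diffusion models: Learning posterior samplers from noisy and partial measurements. arXiv:2510.11964, 2025. Also presented at *ICML*, 2026.

C. Ley, G. Reinert, and Y. Swan. Distances between nested densities and a measure of the impact of the prior in Bayesian statistics. *Annals of Applied Probability*, 27(1), 2017. arXiv:1510.05826.

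I. W. McKeague and Y. Swan. Stein's method and approximating the multidimensional quantum harmonic oscillator. arXiv:2105.13499, 2021.

G. Mijoule, M. Raič, G. Reinert, and Y. Swan. Stein's density method for multivariate continuous distributions. arXiv:2101.05079, 2021.

S. Mohan, Z. Kadkhodaie, E. P. Simoncelli, and C. Fernandez-Granda. Robust and interpretable blind image denoising via bias-free convolutional neural networks. *ICLR*, 2020.

Y. Saied and F. Fleuret. Normalization equivariance for arbitrary backbones, with application to image denoising. *ICML*, 2026. arXiv:2605.08193.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6), 1981.

C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.
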